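# A Tight (1−1/e−ε)-Approximation in Subexponential Time for Connected Submodular Maximization With a Fixed Hop Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider choosing $K$ nodes that induce a connected subgraph of an $n$-node graph and maximize a monotone submodular function. The function is given by a value oracle and is additive on sets at least $h$ hops apart. The problem models UAV deployment and includes budgeted connected dominating set. Its best published polynomial-time ratio is $\frac{1-1/e}{2h+2}$, about 0.105 when $h=2$. For all fixed $h\ge2$ and $\varepsilon>0$, we give a deterministic algorithm with ratio $1-1/e-\varepsilon$ on every graph, without violating the budget. It can be run with polynomially many queries in time $2^{K/h}n^{O(1)}$, or with more queries in time $n^{O(1)}2^{O(\sqrt{K\log n})}$. The ratio and the latter running time are both optimal in the oracle model. No algorithm with $\Psi(K)n^{O(1)}$ queries, for any function $\Psi$, attains $1-1/e+\varepsilon$. Under the randomized Gap Exponential Time Hypothesis, the exponent $\sqrt{K\log n}$ is necessary up to a constant factor once $\varepsilon$ is small.**

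***Index Terms*—UAV deployment, connected submodular maximization, query complexity, parameterized approximation.**

## I. INTRODUCTION

Suppose that $K$ UAVs must restore communication after a disaster. Their candidate positions form a graph, in which two positions are adjacent if UAVs placed there can communicate. The chosen positions must form a connected network and serve as many people as possible. The number of people served is a monotone submodular function. It is also local: when groups of UAVs at least $h$ hops apart share no users, their values add.

Wang et al. [1] obtained the ratio $\frac{1-1/e}{2h+2}$ for this problem. They also gave better ratios for $h=2$ and $K\le23$, since real fleets are small. Without the connectivity requirement, the optimal ratio is $1-1/e$ [6], [7]. This leaves a basic question: how much of the gap does connectivity really force?

We show that it forces none, if the resource is the number of evaluations of the objective, or if the running time may be exponential in the fleet size. We also determine how much time is needed to close the gap.

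### A. Novelty

The profit-based algorithms in [1]–[4] attach greedily selected nodes to an optimal tree. Their analysis pays for both the tree and the attachments, and then cuts the result down to the budget.

Our algorithm avoids paying twice. It finds a tentative solution whose value has been checked only on small parts, and may therefore be overestimated. An overestimate requires two parts to be close in the graph. Close parts create shortcuts, so redundant nodes can be deleted without losing connectivity. We spend the freed budget on greedily selected pieces. Value that survives is kept in full, and value that is deleted is recovered at the rate $1-1/e$.

This exchange slightly exceeds the budget. A second argument confines the excess to a portion of the solution that can pay for it.

### B. Contributions

Fix $\varepsilon>0$. The constants hidden in the upper bounds depend only on $\varepsilon$.

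1. For every $h\ge2$, we obtain the ratio $1-1/e-\varepsilon$ with $n^{O(h)}$ queries in time $2^{K/h}n^{O(h)}$ (Theorem 2). With more queries, the time becomes $n^{O(h)}2^{O(\sqrt{K\log n})}$ (Corollary 1).
2. In the oracle model, the ratio is optimal for algorithms with $\Psi(K)n^{O(1)}$ queries (Theorem 3, essentially due to [7]). For small $\varepsilon$, the exponent $\sqrt{K\log n}$ is optimal under the randomized Gap Exponential Time Hypothesis (Theorem 4). Both bounds hold already for $h=2$.
3. Budgeted connected dominating set is a case with $h=3$. Inamdar et al. [5] ruled out a fixed-parameter $(1-1/e+\varepsilon)$-approximation for it under the Exponential Time Hypothesis. Theorem 2 supplies the matching algorithm.

The algorithm is not polynomial-time for general $K$, and the constant in $n^{O(h)}$ is $2^{\mathrm{poly}(1/\varepsilon)}$. Our results concern the limits of approximation, and we make no claim of practical efficiency.

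Section II gives preliminaries. Sections III and IV treat a relaxed budget and the exact budget. Section V proves the lower bounds, Section VI discusses related work, and Section VII concludes.

## II. PRELIMINARIES

### A. System Model

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes. A set $S$ is *connected* if $G[S]$ is. Let $f:2^V\to\mathbb Z_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$ and $x^+=\max\{x,0\}$. An oracle query or an arithmetic operation counts as one step.

### B. Partial Additivity

Let $\mathcal L(A,B)$ be the hop distance between nonempty sets $A$ and $B$. Given an integer $h\ge2$, call them *close* if $\mathcal L(A,B)<h$, and *far* otherwise. We assume that $f$ is *$h$-hop independent*:

$$f(A\cup B)=f(A)+f(B)\quad\text{whenever $A$ and $B$ are far.}$$

By induction, $f$ is additive over any family of pairwise far sets. For every $U\subseteq V$, the function $A\mapsto f(A\cap U)$ satisfies all the same assumptions.

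### C. Problem Definition

Given $G$, $h$, an oracle for $f$, and $K\le n$, find a connected set of $K$ nodes with maximum value. Let $OPT$ denote this value. It suffices to find at most $K$ nodes, because a connected set can be enlarged without losing value.

### D. Two Standard Tools

Let $\|T\|$ be the number of edges of a tree $T$.

*Lemma 1:*

(a) For sets $A_1,\dots,A_k$, put $w_i=f(A_i\mid A_1\cup\dots\cup A_{i-1})$. Then $f(\bigcup_{i\in I}A_i)\ge\sum_{i\in I}w_i$ for every index set $I$.

(b) For an integer $r\ge1$, every tree $T$ is the union of at most $\|T\|/r+1$ edge-disjoint subtrees, each with at most $2r$ edges.

*Proof:* (a) Removing earlier sets can only increase a marginal value.

(b) Root $T$. While more than $2r$ edges remain, take a deepest node with at least $r$ edges below it. Each branch below this node has at most $r$ edges, so some of these branches together have between $r$ and $2r$ edges. Detach them, keeping the node in both parts. ■

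## III. APPROXIMATION ALGORITHM WITH A RELAXED BUDGET

Section IV needs a version of the problem with terminals. Let $Y$ be a nonempty set of at most $q$ *terminals*, and let $\mathcal Y$ be a partition of $Y$. A set $S\supseteq Y$ *links* $\mathcal Y$ if each class of $\mathcal Y$ lies in one component of $G[S]$ and each component contains a terminal.

Given $m\le n$, we compete with linking sets of at most $m$ nodes, while using up to $(1+\gamma)m$ nodes. Here $q$ and $\gamma\in(0,1)$ are constants.

### A. Basic Idea of the Algorithm

We use three lengths $r\ll R\ll L$. A tentative solution, called a plan, consists of *atoms* of size $O(r)$. These are grouped into *blocks* of size $O(L)$, and values are checked only within blocks. The plan also names nearby greedy pieces, called *patches*, as replacements.

Deleting an atom loses its value but frees its cost. We therefore score a plan at every possible price $\lambda$ of a unit of budget. We prove that a plan with high scores exists, that one can be found, and that every plan can be repaired into a solution worth at least one of its scores.

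### B. Approximation Algorithm

Choose a sufficiently small constant $\delta\le\gamma/200$ with $1/\delta$ an integer. Put

$$J=(\delta^{-2}+1)/\delta,\qquad r_j=h\delta^{-2j-1}\quad(0\le j\le J).$$

If $m<qr_J/\delta$, we solve the problem exactly by enumeration. Assume from now on that $m\ge qr_J/\delta$. For a *scale* $j\in\{0,\dots,J-1\}$, set

$$r=r_j,\qquad R=r/\delta,\qquad L=R/\delta=r_{j+1},\qquad \kappa=\lfloor 3m/R\rfloor .$$

Then $q\le\kappa$, $L\le\delta m$, and $\kappa r\le3\delta m$.

**Patches.** A patch is a connected set $P$ of at most $3L$ nodes. Its cost is $c(P)=|P|+R\le4L$. Start with $U=\emptyset$. Repeatedly *select* a patch maximizing $f(P\mid U)/c(P)$, give it the profit $p(P)=f(P\mid U)$, and add its nodes to $U$. Stop when all marginal values are zero. At most $n$ patches are selected.

**Atoms and blocks.** An atom is a connected set $Q$ of at most $3r$ nodes. Its cost is $c(Q)=|Q|+h\le4r$. A block is a list of at most $3\delta^{-2}$ atoms whose union is connected. The *weight* $w(Q)$ of an atom is its marginal value over the earlier atoms of its own block.

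**Plans.** A plan consists of at most $\kappa$ blocks and at most $\kappa$ distinct selected patches, such that:

- the union of the atoms links $\mathcal Y$;
- the total cost $Z$ of the atoms is at most $(1+4\delta)m$;
- every patch of the plan is close to some atom.

Blocks may overlap or coincide. Each occurrence of an atom is a separate object. The *score* of the plan at $\lambda\ge0$ is

$$\Phi(\lambda)=4\delta m\lambda+\sum_P\big(p(P)-\lambda c(P)\big)^++\sum_Q\min\{w(Q),\lambda c(Q)\}, \tag{1}$$

where the sums run over its patches and atoms.

**Repairing a plan.** Let $H$ be the graph whose vertices are the atoms and patches of the plan, with an edge between any two that are close. Each block induces a connected subgraph of $H$. Call two blocks neighbors if an edge of $H$ joins them. Choose a rooted spanning tree in each component of this graph of blocks. *Mark* the following atoms, at most $3\kappa$ in total:

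- for each terminal, an atom containing it;
- for each patch, an atom adjacent to it;
- for each nonroot block, an atom of its parent that is adjacent to it.

*Phase 1.* Start with $W=\emptyset$ and process the blocks, parents first. For each marked atom $Q\notin W$ of the current block, take a shortest path within the block from $Q$ to an atom that is in $W$ or adjacent to $W$. Add this path to $W$, and call its last atom a *joint*. If the block has no such atom, add $Q$ alone. Let $W_0$ be the result.

*Phase 2.* Order the patches $P_1,\dots,P_t$ of the plan by nonincreasing $p(P)/c(P)$. To obtain $W_i$, add $P_i$ to $W_{i-1}$. Then, as long as possible, delete an unmarked atom that is not a cut vertex of the current induced subgraph of $H$. Stop at the first $i$ for which the total cost satisfies

$$c(W_i)\ge Z+172\delta m, \tag{2}$$

or at $i=t$ if this never happens.

The repaired set $S$ is the union of the members of $W_i$, together with a shortest connecting path in $G$ for each edge of a maximal spanning forest of $H[W_i]$.

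> **Algorithm 1** `Relaxed`
>
> 1. If $m<qr_J/\delta$, solve the problem by enumeration and stop.
> 2. For each scale $j$ and each $\omega=2^a\max\{1,f(\{v\})\}$, where $v\in V$ and $0\le a\le\lceil\log_2n\rceil$:
>    - Select the patches, and put $\Lambda=\{i\delta\omega/m: i=0,1,\dots,\delta^{-2}\}$.
>    - Find a plan by Lemma 4, if one exists, and repair it.
> 3. Return the most valuable repaired set, or report failure if there is none.

### C. Algorithm Analysis

We first adapt the greedy profit argument of [2], [3] to patches.

*Lemma 2:* Fix a nonempty set $O$. List the selected patches close to $O$ in their order of selection. Let $\mathcal P$ be the shortest prefix of cost at least $2m$, or the whole list if there is none. Let $\mathcal B$ be any family of patches contained in $O$, with union $D$ and total cost $b\le2m$. Then, for all $\lambda\ge0$,

$$\sum_{P\in\mathcal P}\big(p(P)-\lambda c(P)\big)^+\ge(1-1/e)f(D)-\lambda b .$$

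*Proof:* Assume $\mathcal B\ne\emptyset$, and write the list as $P_1,P_2,\dots$. Consider a moment at which exactly $P_1,\dots,P_{i-1}$ from this list have been selected. Let $F$ be the union of the other patches selected so far. Submodularity gives $f(U)-f(F)\le\sum_{l<i}p(P_l)$. Since $F$ is empty or far from $D$,

$$f(D\mid U)\ge f(D\cup F)-f(U)\ge f(D)-\sum_{l<i}p(P_l). \tag{3}$$

Some member of $\mathcal B$ has marginal value per unit cost at least $f(D\mid U)/b$. Hence the greedy rule gives

$$\frac{p(P_i)}{c(P_i)}\ge\frac{f(D)-\sum_{l<i}p(P_l)}{b}.$$

At termination $f(D\mid U)=0$, so (3) also shows that the whole list has profit at least $f(D)$.

Let $\varphi$ be the continuous piecewise linear function with $\varphi(0)=0$ whose $i$th segment has length $c(P_i)$ and slope $p(P_i)/c(P_i)$. Let it be constant after the last segment. We have shown that $\varphi'(s)\ge(f(D)-\varphi(s))/b$ except at breakpoints. Thus $\varphi(b)\ge(1-1/e)f(D)$.

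As $b\le2m$, we can write $\varphi(b)=\sum_{P\in\mathcal P}x_Pp(P)$ with $x_P\in[0,1]$ and $\sum x_Pc(P)\le b$. The claim follows from $(p(P)-\lambda c(P))^+\ge x_P(p(P)-\lambda c(P))$. ■

*Lemma 3:* Suppose that $O$ links $\mathcal Y$ and $|O|\le m$. For every $\omega>0$, there are a scale and a plan with $\Phi(\lambda)\ge(1-1/e-\delta)f(O)$ for all $\lambda\in\Lambda$.

*Proof:* Let $\mathcal D_{J+1}$ contain one spanning tree for each of the at most $q$ components of $G[O]$. For $j=J,\dots,0$, obtain $\mathcal D_j$ by splitting every tree of $\mathcal D_{j+1}$ with Lemma 1(b) and parameter $r_j$. Then

$$|\mathcal D_j|\le q+\sum_{l\ge j}m/r_l\le2m/r_j. \tag{4}$$

List $\mathcal D_0$ so that the pieces of each coarser tree are consecutive. This orders every $\mathcal D_j$. For $T\in\mathcal D_j$, let $w^*(T)$ be the marginal value of its nodes over the earlier trees of $\mathcal D_j$. These values sum to $f(O)$, and both $w^*$ and $\|\cdot\|$ are additive under splitting. Define

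$$\Gamma_j(\lambda)=\sum_{T\in\mathcal D_j}\big(w^*(T)-\lambda\|T\|\big)^+ .$$

Additivity gives $f(O)\ge\Gamma_0(\lambda)\ge\dots\ge\Gamma_J(\lambda)\ge0$. Sum over $\Lambda$ and use $J=|\Lambda|/\delta$. There is then a scale $j<J$ with

$$\Gamma_j(\lambda)-\Gamma_{j+1}(\lambda)\le\delta f(O)\quad\text{for all }\lambda\in\Lambda. \tag{5}$$

Use the node sets of $\mathcal D_j$ as atoms, grouped into blocks according to $\mathcal D_{j+1}$ and kept in order. Use the patches $\mathcal P$ of Lemma 2. By (4), there are at most $2m/L$ blocks, each with at most $2L/r+1\le3\delta^{-2}$ atoms. Also,

$$Z\le m+(h+1)\cdot 2m/r\le(1+4\delta)m,\qquad |\mathcal P|\le2m/R+1\le3m/R.$$

So this is a plan.

Fix $\lambda\in\Lambda$. Every atom satisfies $w(Q)\ge w^*(Q)$ and $c(Q)\ge\|Q\|$. Hence the last sum in (1) is at least $f(O)-\Gamma_j(\lambda)$.

Let $\mathcal B$ consist of the trees $B\in\mathcal D_{j+1}$ with $w^*(B)>\lambda\|B\|$. Their node sets are patches. By (4), their total cost is at most $\sum_{B\in\mathcal B}\|B\|+4\delta m\le2m$. By Lemmas 1(a) and 2, the first two terms of (1) sum to at least

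$$\sum_{B\in\mathcal B}\big((1-1/e)w^*(B)-\lambda\|B\|\big)\ge\Gamma_{j+1}(\lambda)-f(O)/e .$$

Add the two bounds and apply (5). ■

*Lemma 4:* Fix a scale and $\omega$. With $n^{O(h)}$ queries and in time $2^{m/h}n^{O(h)}$, we can decide whether a plan exists. If so, we can find one with

$$\min_{\lambda\in\Lambda}\Phi(\lambda)\ge\min\{\omega,\Phi^*\}-\delta\omega,$$

where $\Phi^*$ is the maximum of $\min_{\lambda\in\Lambda}\Phi(\lambda)$ over all plans.

*Proof:* There are $n^{O(L)}=n^{O(h)}$ possible blocks and patches. Computing all weights and profits thus takes $n^{O(h)}$ queries, and no further queries are needed.

For each $\lambda\in\Lambda$, cap the contribution of each block or patch to (1) at $\omega$, and round it down to a multiple of $\delta\omega/(2\kappa)$. The rounded score of a plan lies between $\min\{\omega,\Phi(\lambda)\}-\delta\omega$ and $\Phi(\lambda)$. The *signature* of a collection of blocks and patches records its number of blocks, its atom cost, and its total rounded contribution for each $\lambda$. Only $n^{O(1)}$ signatures respect the limits on a plan.

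We keep patches distinct by color coding. By [8], [9], one can construct, in time $2^{O(\kappa)}n^{O(1)}$, a family of colorings of the selected patches with $\kappa$ colors such that any set of at most $\kappa$ patches receives distinct colors in some coloring. Try each coloring.

A *fragment* is a list of blocks with connected union, one of them distinguished, together with distinctly colored patches close to that union. Its *type* records the distinguished block, the terminals in the union, the colors used, and the signature. Every fragment is built by three operations:

- start from one block;
- add a patch of a new color that is close to the distinguished block;
- merge two fragments whose color sets are disjoint and whose distinguished blocks have connected union, keeping the first distinguished block.

This follows by induction on a spanning tree of the blocks, rooted at the distinguished one. Types determine whether an operation is allowed and the type of its result. So we can compute one representative of every attainable type within the limits. There are $2^\kappa n^{O(h)}$ types.

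A plan with distinct colors splits into at most $q$ fragments with disjoint color sets. Their terminal sets are nonempty unions of classes of $\mathcal Y$ and partition $Y$. Conversely, any such fragments within the limits form a plan. Combine representatives one at a time, recording only terminals, colors, and signature. Return a plan whose minimum rounded score is largest.

The time is $2^{O(\kappa)}n^{O(h)}$, with an absolute constant in $O(\kappa)$. Since $\kappa\le3\delta^2m/h$, the stated bound holds for small $\delta$. ■

The next lemma is the central step.

*Lemma 5:* For every plan, the repaired set $S$ links $\mathcal Y$, has at most $(1+180\delta)m$ nodes, and satisfies $f(S)\ge\Phi(\lambda)$ for some $\lambda\ge0$.

*Proof:* *Connectivity.* Let $H_0$ be the subgraph of $H$ induced by the atoms. Since their union links $\mathcal Y$, this graph has two properties:

- the marked atoms of the terminals in any one class lie in one component;
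- every component contains the marked atom of a terminal.

In Phase 1, a new component is started only for the first marked atom of a root block. Indeed, at any other step the current block contains an atom of $W$ or is adjacent to a marked atom of its parent, which is already in $W$. Therefore $H[W_0]$ contains all marked atoms and has both properties.

Each patch is adjacent to a marked atom. So the properties survive the addition of a patch, as well as the deletion of an unmarked vertex that is not a cut vertex. Hence $S$ links $\mathcal Y$.

*Size.* Let $W_i$ be the final set. Each connecting path adds fewer than $h$ nodes, and the cost of each member exceeds its size by at least $h$. Thus $|S|\le c(W_i)$. We have $c(W_0)\le Z$, and each step raises the cost by at most $4L\le4\delta m$. So

$$|S|\le Z+176\delta m\le(1+180\delta)m .$$

*Conflicts.* Call an atom of $W_i$ *good* if it is unmarked, is not a joint, and is not adjacent to any of $P_1,\dots,P_i$. We claim that at most $14\kappa$ atoms of $W_i$ are not good. At most $6\kappa$ are marked or joints, which proves the claim if $i=0$.

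For $i\ge1$, call the marked atoms and the patches in $W_i$ *protected*. There are at most $4\kappa$ of them. For each unmarked atom of $W_i$ adjacent to a patch of $W_i$, choose one such edge. These edges form disjoint stars, so they extend to a maximal spanning forest of $H[W_i]$.

Every unprotected vertex is a cut vertex, and therefore has degree at least two in this forest. The average degree of a forest is below two. So the degrees of the protected vertices sum to at most $8\kappa$, and at most $8\kappa$ edges were chosen. This proves the claim.

If $\mathcal A$ is the set of good atoms, the other atoms of $W_i$ cost at most $56\kappa r\le168\delta m$. Thus

$$c(\mathcal A)\ge c(W_i)-\sum_{l\le i}c(P_l)-168\delta m. \tag{6}$$

*Value.* An atom added in Phase 1 that is not a joint is adjacent to no atom added in an earlier step. Hence two adjacent good atoms were added in the same step and belong to the same block.

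Group the good atoms by block. The unions of these groups are far from one another and from $P_1\cup\dots\cup P_i$. Partial additivity and Lemma 1(a) give

$$f(S)\ge w(\mathcal A)+\sum_{l\le i}p(P_l). \tag{7}$$

If (2) never holds, then $i=t$, and (7) gives $f(S)\ge\Phi(0)$. Otherwise $i\ge1$, and (2) and (6) imply

$$4\delta m+Z-c(\mathcal A)\le\sum_{l\le i}c(P_l).$$

Take $\lambda=p(P_i)/c(P_i)$. By the ordering of the patches,

$$\begin{aligned}\Phi(\lambda)&\le4\delta m\lambda+\sum_{l\le i}\big(p(P_l)-\lambda c(P_l)\big)+w(\mathcal A)+\lambda\big(Z-c(\mathcal A)\big)\\&\le w(\mathcal A)+\sum_{l\le i}p(P_l)\le f(S).\qquad\blacksquare\end{aligned}$$

***Theorem 1:*** For fixed $q$ and $\gamma$, Algorithm 1 uses $n^{O(h)}$ queries and time $2^{m/h}n^{O(h)}$. Any set $S$ that it returns links $\mathcal Y$ and has at most $(1+\gamma)m$ nodes. If a set $O$ with $|O|\le m$ links $\mathcal Y$, then the algorithm returns a set with $f(S)\ge(1-1/e-\gamma)f(O)$.

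*Proof:* Enumeration is exact and takes time $n^{O(h)}$. Otherwise, the resource bounds and feasibility follow from Lemmas 4 and 5, since the repair takes polynomial time. If $O$ exists, Lemma 3 rules out failure, so assume $f(O)>0$.

The value $f(O)$ lies between the largest singleton value in $O$ and $n$ times that value. Hence some trial has $f(O)\le\omega\le2f(O)$. At the scale given by Lemma 3, this trial finds a plan whose scores on $\Lambda$ are all at least $(1-1/e-3\delta)f(O)$.

Let $\lambda$ be given by Lemma 5. If $\lambda>\omega/(\delta m)$, the first term of (1) already exceeds $f(O)$. Otherwise, round $\lambda$ up to the next point $\lambda'$ of $\Lambda$. The slope of $\Phi$ is at most $4\delta m+Z\le2m$. Therefore

$$f(S)\ge\Phi(\lambda)\ge\Phi(\lambda')-2\delta\omega\ge(1-1/e-7\delta)f(O).\qquad\blacksquare$$

## IV. APPROXIMATION ALGORITHM WITH THE EXACT BUDGET

### A. Basic Idea of the Algorithm

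The excess in Theorem 1 cannot simply be trimmed. If the optimum is a long path with all its value at the two ends, removing one node loses half the value.

Instead, we save some number $\sigma$ of nodes by giving up little value. We then show that all but $O(\sigma+1)$ of the remaining nodes lie in narrow levels of a breadth-first search. Cutting at narrow levels gives independent subproblems. Small subproblems are solved exactly, and the saving pays for the excess in the others.

### B. Approximation Algorithm

Assume $\varepsilon<1/2$. Choose $\eta\le\varepsilon/4$ with $1/\eta$ an integer, and put

$$M=8/\eta,\qquad N=h/\eta,\qquad\gamma=\eta/20 .$$

For a nonempty set $X$, the *level* of a node is its distance from $X$ in $G$. Level $n$ is empty.

A *step* is a tuple $(\ell,Y,\ell',Y',\mathcal Y,m)$ with $0\le\ell<\ell'\le n$ and $m\le K$. Here $Y$ and $Y'$ are sets of at most $M$ nodes in levels $\ell$ and $\ell'$, and $\mathcal Y$ partitions $Y\cup Y'$. Both sets are nonempty, except that $Y'=\emptyset$ when $\ell'=n$. The *region* $U$ of the step consists of levels $\ell+h,\dots,\ell'$, or of levels $0,\dots,\ell'$ if $\ell=0$.

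To solve a step, we seek a set linking $\mathcal Y$, with budget $m$ and objective $f(\cdot\cap U)$. If $m\le2(N+1)M$, we find an optimal one by enumeration. Otherwise we run Algorithm 1 with $q=2M$ and $\gamma$. Steps that fail are discarded. The *gain* of a step with output $S'$ is $f(S'\cap U)$.

A *state* is a tuple $(\ell,Y,\mathcal Z,s)$, where $\mathcal Z$ partitions $Y$ and $s\le K$. The initial state has $\ell=0$, $Y=X$, singleton classes, and $s=|X|$.

Consider a step starting with $(\ell,Y)$ and having output $S'$. Let $\mathcal J$ be the finest partition of $Y\cup Y'$ in which every class of $\mathcal Z$ or $\mathcal Y$ lies inside one class. Put $s'=s+|S'|-|Y|$. The step is *allowed* if $s'\le K$ and one of the following holds:

- $\ell'<n$, and every class of $\mathcal J$ meets $Y'$;
- $\ell'=n$, and $\mathcal J$ has a single class.

It leads to the state $(\ell',Y',\mathcal J|_{Y'},s')$.

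> **Algorithm 2** `ExactBudget`
>
> 1. For every $X\subseteq V$ with $1\le|X|\le2/\eta$, solve all steps.
> 2. By dynamic programming over states, find a sequence of allowed steps from the initial state to level $n$ with maximum total gain.
> 3. Return the union of the outputs of the best sequence over all $X$.

### C. Algorithm Analysis

Let $S^*$ be optimal. Order its nodes, and let $\mu(v)$ be the marginal value of $v$ over its predecessors. Put $\mu(v)=0$ outside $S^*$. Then $\mu(S^*)=OPT$, and Lemma 1(a) gives $f(A)\ge\mu(A)$ for every $A$.

*Lemma 6:* For any $v_0\in S^*$, there are an integer $\sigma\ge0$, a connected set $O$, and a set $X\subseteq O$ containing $v_0$, such that:

(a) $|X|\le2/\eta$, $|O|\le K-\sigma$, and $\mu(O)\ge(1-2\eta)OPT$;

(b) at most $M(\sigma+1)$ nodes of $O$ lie in *wide* levels, meaning levels that contain more than $M$ nodes of $O$.

*Proof:* Root a spanning tree $T^*$ of $G[S^*]$ at $v_0$. Repeatedly pick a deepest node whose remaining subtree has $\mu$-weight above $\eta\,OPT$, and remove that subtree. Fewer than $1/\eta$ nodes are picked. Let $X$ be the closure of these nodes and $v_0$ under lowest common ancestors. Then $|X|\le2/\eta$.

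Every component of $T^*-X$ weighs at most $\eta\,OPT$. In $T^*$ it has one neighbor in $X$ above it and at most one below it. Call it a *bridge* if it has two such neighbors, and *pendant* otherwise. There are at most $|X|$ bridges. Pack the pendant components greedily into at most $2/\eta$ groups, each of weight at most $2\eta\,OPT$.

Consider two kinds of moves, both of which preserve connectivity.

- Delete a pendant group. The *saving* is its number of nodes.
- Delete a bridge $C$, which splits $X$ into two sides $X_1$ and $X_2$, and add a shortest path between the sides. With $d_C=\mathcal L(X_1,X_2)$, the saving is $|C|-d_C+1\ge0$.

Perform one move with the largest saving $\sigma$, and let $O$ be the result. If there is no move, take $O=S^*$ and $\sigma=0$. This gives (a).

For each bridge $C$, consider the path in $O$ between its two sides, namely the tree path through $C$ or its replacement. For each integer $1\le\ell<d_C/2$ and each side, choose a node of this path at distance exactly $\ell$ from that side. Its distance from the other side exceeds $\ell$, so its level is $\ell$. This gives at least $d_C-2$ distinct interior nodes of the path, at most two per level.

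Call these nodes and the nodes of $X$ *regular*. Every level has at most $2|X|\le M/2$ regular nodes. A retained bridge has at most $|C|-d_C+2\le\sigma+1$ irregular nodes. A replacement path has at most one, and a pendant group has at most $\sigma$. So $O$ has at most $(M/2)(\sigma+1)$ irregular nodes. In a wide level, more than half the nodes of $O$ are irregular, which proves (b). ■

***Theorem 2:*** Fix $\varepsilon>0$. For every connected graph, every $h\ge2$, and every monotone submodular $h$-hop independent function with $f(\emptyset)=0$, Algorithm 2 deterministically finds a connected set $S$ with

$$|S|\le K\qquad\text{and}\qquad f(S)\ge(1-1/e-\varepsilon)OPT .$$

It uses $n^{O(h)}$ queries and time $2^{K/h}n^{O(h)}$, where the hidden constants depend only on $\varepsilon$.

*Proof:* There are $n^{O(1)}$ choices of $X$, steps, and states. Each step is solved within the stated bounds, which gives the running time and query count.

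*Feasibility.* By induction, at a state $(\ell,Y,\mathcal Z,s)$ with $\ell<n$, the union of $X$ and the outputs so far links $\mathcal Z$ and has at most $s$ nodes. The rule for the last step therefore gives a connected set of at most $K$ nodes.

Levels in different regions of a sequence differ by at least $h$, so these regions are pairwise far. Hence $f(S)$ is at least the total gain. It remains to exhibit an allowed sequence with a large gain.

*Choice of the sequence.* Take $X$, $O$, and $\sigma$ from Lemma 6. Call a level *narrow* if it contains between $1$ and $M$ nodes of $O$. Number the positive narrow levels in increasing order, and *cut* at those whose number lies in one residue class modulo $N$.

A node is *lost* if there is a cut among the $h-1$ levels preceding its own. Each node is lost for at most $h-1$ residues. We can thus choose the residue so that the lost weight is at most $\eta\,OPT$.

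Write the cuts as $\ell_1<\dots<\ell_{k-1}$, and put $\ell_0=0$ and $\ell_k=n$. Let $Y_i$ be the part of $O$ in level $\ell_i$. Let $O_i$ be its part in levels $\ell_{i-1},\dots,\ell_i$, and put $m_i=|O_i|$. Let $\mathcal Y_i$ partition $Y_{i-1}\cup Y_i$ according to the components of $G[O_i]$.

The set $O$ is connected, and an edge changes the level by at most one. So $O_i$ links $\mathcal Y_i$. The step $(\ell_{i-1},Y_{i-1},\ell_i,Y_i,\mathcal Y_i,m_i)$ therefore succeeds. Denote its output by $S_i$ and its region by $U_i$.

By induction, the partition $\mathcal J$ at step $i$ is induced by the components of $G[O_1\cup\dots\cup O_i]$. For $i<k$, each of these components meets $Y_i$. For $i=k$, there is only one. So the conditions on $\mathcal J$ hold.

*Budget.* Let $z_i$ count the nodes of $O_i$ in wide levels. The sets $O_i$ overlap only in narrow levels, so $\sum_iz_i\le M(\sigma+1)$. Each $O_i$ meets at most $N+1$ narrow levels, so $m_i\le(N+1)M+z_i$.

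If step $i$ is solved by enumeration, then $|S_i|\le m_i$. Otherwise $m_i>2(N+1)M$, which forces $m_i<2z_i$ and hence $|S_i|-m_i\le2\gamma z_i$. Consequently,

$$\sum_i(|S_i|-m_i)\le2\gamma M(\sigma+1)<\sigma+1 .$$

The left side is an integer, so it is at most $\sigma$. Since $|O|=|X|+\sum_i(m_i-|Y_{i-1}|)$, the final counter is at most $|O|+\sigma\le K$. The counter never decreases, so every step is allowed.

*Gain.* Every node of $O$ that is not lost belongs to some $O_i\cap U_i$. By Theorem 1, the total gain is at least

$$(1-1/e-\gamma)\sum_i\mu(O_i\cap U_i)\ge(1-1/e-\gamma)(1-3\eta)OPT\ge(1-1/e-\varepsilon)OPT.\qquad\blacksquare$$

The same proof applies when a gateway node $v_0$ must belong to the solution. One then tries only sets $X$ containing $v_0$.

***Corollary 1:*** Under the assumptions of Theorem 2, the ratio $1-1/e-\varepsilon$ can be achieved in time $n^{O(h)}2^{O(\sqrt{K\log n})}$.

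*Proof:* The function $f$ is also $h'$-hop independent for every $h'\ge h$. Apply Theorem 2 with $h'=\max\{h,\lceil\sqrt{K/\log n}\rceil\}$. ■

## V. OPTIMALITY OF THE RATIO AND THE RUNNING TIME

All instances in this section are 2-hop independent, so the bounds hold for every $h\ge2$. Algorithms may be randomized, with success probability $2/3$. We use rational function values, which become integers of polynomial length after scaling. Auxiliary symbols are local to this section.

### A. The Approximation Ratio

We use a hidden-set construction in the manner of Nemhauser and Wolsey [7].

*Lemma 7:* Let $0<\nu<1$ be rational, let $g\ge2$ be an integer, and put $\theta=1-1/g$. On a ground set of size $n_0\ge\max\{g^2,\nu^{-6/\nu}\}$, define the monotone submodular function

$$F_0(S)=\min\{1-\nu,\ 1-\theta^{|S|}\}.$$

For each set $A$ of size $g$, there is a monotone submodular $F_A$ with $F_A(\emptyset)=0$ and $F_A(A)=1-\nu$. For every fixed $S$ and uniformly random $A$, these functions satisfy

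$$\Pr[F_A(S)\ne F_0(S)]\le n_0^{-\nu g/3}.$$

*Proof:* Put $z=\lfloor\nu g\rfloor$. Let $u(a)=\theta^a$ for $a\le z$, and $u(a)=\theta^z(1-(a-z)/g)$ for $z\le a\le g$. Define

$$F_A(S)=\min\{1-\nu,\ 1-u(|S\cap A|)\,\theta^{|S\setminus A|}\}.$$

Write $a=|S\cap A|$ and $b=|S\setminus A|$. Before truncation, a new element of $A$ has marginal value $\theta^{\min\{a,z\}+b}/g$, and any other new element has marginal value $u(a)\theta^b/g$. Both are nonnegative and nonincreasing in $a$ and $b$. Truncation preserves monotone submodularity. Also, $u(g)\le\nu$ gives $F_A(A)=1-\nu$.

Since $u(a)\le\theta^a$, the two functions can differ on $S$ only if $|S|<g\ln(1/\nu)$ and $|S\cap A|>z$. The probability of this is at most

$$2^{g\ln(1/\nu)}(g/n_0)^{z+1}\le\nu^{-g}n_0^{-\nu g/2}\le n_0^{-\nu g/3}.\qquad\blacksquare$$

We apply the lemma as follows. Fix an algorithm's random choices and run it with $F_0$. Its queries and output are then independent of $A$. If $F_A$ agrees with $F_0$ on all these sets, the run with $F_A$ has the same output and the same output value.

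***Theorem 3:*** For any $\varepsilon>0$, constant $c$, and function $\Psi$, no algorithm achieves the ratio $1-1/e+\varepsilon$ with $\Psi(K)n^c$ queries.

*Proof:* On a complete graph, every function is 2-hop independent. Fix a small $\nu$ and a large $K=g>3c/\nu$ such that $1-\theta^g<(1-1/e+\varepsilon)(1-\nu)$. As $n\to\infty$, a union bound shows that, with probability $1-o(1)$, the output for a random $F_A$ has value at most $1-\theta^g$. The optimum is $1-\nu$. ■

### B. The Running Time

We use the following form of the randomized Gap Exponential Time Hypothesis (Gap-ETH) [13], [14]. There are constants $D$ and $\xi,c>0$ such that no randomized $O(2^{ca})$-time algorithm distinguishes these two kinds of 3-CNF formulas with $a$ variables, each occurring in between $1$ and $D$ clauses:

- YES formulas, which are satisfiable;
- NO formulas, in which every assignment violates at least a $\xi$ fraction of the clauses.

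The bound on occurrences is without loss of generality, by the linear-size reduction of [15].

***Theorem 4:*** Under randomized Gap-ETH, there are constants $\varepsilon_0,c_0>0$ such that no value-oracle algorithm achieves the ratio $1-1/e-\varepsilon_0$ in time $n^{O(1)}2^{c_0\sqrt{K\log n}}$, even for $h=2$.

*Proof:* *A set system.* We first apply a standard exact-cover encoding. Let $k=\Theta(a)$ be the number of variables plus clauses. For each occurrence of a variable $x$ in a clause $C$, create elements $(C,x,0)$ and $(C,x,1)$. Create $k$ groups of sets:

- for a variable $x$, the sets $\{(C,x,\beta):C\ni x\}$ for $\beta=0,1$;
- for a clause $C$, the sets $\{(C,x,1-\alpha(x)):x\in C\}$ for all assignments $\alpha$ to its variables that satisfy it.

Give each group at least one private element, and add its private elements to all of its sets. Choose their number so that every set has size $d=D+4$. There are then $N=dk$ elements. For a YES formula, some $k$ sets partition them.

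For a NO formula, suppose that $k$ sets miss $u$ elements. At most $u$ groups are unused, so at most $u$ are used more than once. These exceptional groups affect at most $2Du$ clauses. Read an assignment from the variable groups used exactly once, setting the other variables arbitrarily. Each unaffected clause that it violates has an uncovered element of its own. Thus at most $(2D+1)u$ clauses are violated, and $u\ge\zeta N$ for a constant $\zeta\in(0,1)$.

Consequently, if $s$ sets cover at least $t$ elements in the NO case, then

$$ds\ge t,\qquad\text{and}\qquad ds\ge t+\zeta N\ \text{ if }t>(1-\zeta)N. \tag{8}$$

*The graph.* Put $g=\lceil N/\log N\rceil$ and $\ell=\lceil(e-2)gd/(d+1)\rceil$. Create a hub, one node per set, and one node per element. Join the hub to each set node, and each set node to its element nodes, by internally disjoint paths of $\ell$ edges. Join each element node to all nodes of a new clique of size $g^2$. Let

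$$K=gN+\ell(N+k)+1=(e-1+o(1))gN .$$

Then $n=N^{O(1)}$ and $\sqrt{K\log n}=O(N)$.

The *plain* objective is the sum of one copy of $F_0$ on each clique. A *planted* objective uses a random $F_A$ on each clique instead. Both are 2-hop independent. For a YES formula, the planted optimum is $(1-\nu)N$: connect all element nodes through an exact cover and take all hidden sets.

*The plain optimum for a NO formula.* Consider a connected set of at most $K$ nodes with $t=\tau N$ element nodes and $s$ set nodes. If $t\le1$, its value is at most $1$. Otherwise, it meets only the cliques of its element nodes, and its set nodes cover these elements. It also has at least $\ell(t+s-1)$ nodes outside the cliques.

Write its number of clique nodes as $x(g-1)N$. By (8),

$$x\le e-1-(e-2)\tau+o(1).$$

If $\tau>1-\zeta$, this bound improves by the constant $\zeta'=(e-2)\zeta/(d+1)$.

Since $\theta\ge e^{-1/(g-1)}$, concavity bounds the value divided by $N$ by

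$$\tau(1-e^{-x/\tau})\le\frac{(e-2)\tau+x}{e}. \tag{9}$$

Inequality (9) is the tangent bound for $1-e^{-y}$ at $y=1$, and is strict unless $x=\tau$.

If $\tau>1-\zeta$, then (9) is at most $1-1/e-\zeta'/e+o(1)$. For $\tau\le1-\zeta$, the left side of (9) is increasing and 1-Lipschitz in $x$. It is therefore at most $\psi(\tau)+o(1)$, where

$$\psi(\tau)=\tau\big(1-e^{-(e-1-(e-2)\tau)/\tau}\big),\qquad\psi(0)=0 .$$

This function is continuous and, by (9), strictly below $1-1/e$ on $[0,1-\zeta]$. So there is a constant $\varepsilon_0>0$, independent of $\nu$, such that the plain optimum is below $(1-1/e-2\varepsilon_0)N$ for large $N$. Fix a positive rational $\nu\le\varepsilon_0$.

*The reduction.* Suppose that an algorithm as in the statement exists. Run it on the plain objective, which we can evaluate in polynomial time. Accept if its output is feasible and has value at least $(1-1/e-2\varepsilon_0)N$. Large NO formulas are never accepted.

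By Lemma 7, a fixed set distinguishes the plain objective from a planted one with probability at most $Ng^{-2\nu g/3}=2^{-\Omega(N)}$. The algorithm makes $N^{O(1)}2^{O(c_0N)}$ queries. For small $c_0$, its plain and planted runs therefore have the same output value with probability $1-o(1)$.

Since $(1-1/e-\varepsilon_0)(1-\nu)\ge1-1/e-2\varepsilon_0$, YES formulas are accepted with probability at least $2/3-o(1)$. Two repetitions decide the formula in time $a^{O(1)}2^{O(c_0a)}$. For small $c_0$, this contradicts Gap-ETH. ■

## VI. RELATED WORK

Khuller et al. [3] introduced greedy profits for budgeted connected domination and obtained the ratio $\frac{1-1/e}{12}$, which Lamprou et al. [4] improved slightly. Xu et al. [2] formulated $h$-hop independence and obtained $\frac{1-1/e}{2h+3}$. Wang et al. [1] improved this to $\frac{1-1/e}{2h+2}$. All of these algorithms run in polynomial time.

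The closest parameterized work is that of Inamdar et al. [5]. Besides the lower bound mentioned in Section I, they gave parameterized approximation schemes for connected coverage when the incidence graph excludes a fixed biclique. Our theorem assumes locality instead, and covers arbitrary monotone submodular objectives with that property.

Without locality, Kuo et al. [16] obtained the ratio $\Omega(1/\sqrt K)$. Cervenjak et al. [17] gave ratios that depend on the radius of the optimum. Belgi and Nutov [18] recently gave a polynomial-time logarithmic approximation for submodular orienteering.

Several of our tools come from earlier work. Greedy selection of small connected pieces appears in [17] and, for stars, in [19]. Dynamic programming over distance levels follows Blum et al. [10] and Traub et al. [11], and the choice of cuts is Baker's shifting argument [12]. To our knowledge, the plan score with its repair procedure, the resulting ratio, and the matching bound on the running time are new.

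## VII. CONCLUSION

For every fixed $h\ge2$, the optimal ratio for connected $h$-hop independent monotone submodular maximization is $1-1/e$, up to an arbitrarily small loss. This holds both with polynomially many value queries and in fixed-parameter time. For small fixed $\varepsilon$, reaching $1-1/e-\varepsilon$ in the oracle model takes time $n^{O(1)}2^{\Theta(\sqrt{K\log n})}$, where the lower bound assumes randomized Gap-ETH. Our results do not determine the optimal polynomial-time ratio.
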